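# On the Manipulability of Random $d$-ary Brackets by Collusions of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tournament organizer repeatedly splits the remaining teams at random into groups of size $d$. Each group advances its undefeated member if it has one, and a random member otherwise. Mikšaník, Schvartzman and Soukup introduced this rule and bounded $\alpha_{d,k}$, the most that $k\le d$ teams can add to their joint winning probability by fixing their mutual matches. We study how far their bound can be improved. First, we prove their conjecture that $\alpha_{d,k}\ge 227/420$ for $3\le k\le d$. Second, we show that $\alpha_{d,k}=1-\Theta(1/d)$ for $2\le k\le d$, and that $\alpha_{d,k}$ is exactly $1-2/d$ when in addition $k/d$ is below an absolute constant. The best choice of $d$ gives manipulability $1-\Theta(1/k)$, where the previous guarantee was $1-\Omega(1/k^2)$. Finally, for each fixed $d\ge2$, including the ordinary knockout bracket, we prove that $1-\alpha_{d,k}=\exp(-(\log k)^{2+o(1)})$ as $k\to\infty$.

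## 1 Introduction

Suppose that every pair among $n$ teams has played once, and an organizer has to name a winner, possibly at random. Three requirements on the organizer's rule are standard.

1. A team that won all its matches is always selected. The rule is then *Condorcet-consistent*.
2. No team benefits from losing a match on purpose. The rule is then *monotone*.
3. No set of at most $k$ teams can raise its joint winning probability by more than $\alpha$ by fixing its internal matches. The rule is then $k$-SNM-$\alpha$.

Property 1 excludes $\alpha=0$ even for pairs [1]. Schneider, Schvartzman and Weinberg [6] showed that the randomly seeded single-elimination bracket (RSEB) attains the optimal value $1/3$ for $k=2$. For larger collusions, Mikšaník, Schvartzman and Soukup [5] proposed R$d$SEB, a bracket with groups of size $d$. It has Properties 1 and 2, and it is RSEB when $d=2$.

Let $\alpha_{d,k}$ be the least $\alpha$ for which R$d$SEB is $k$-SNM-$\alpha$ for every number of teams. We call $1-\alpha_{d,k}$ the *margin* of the rule. Theorem 1 of [5] states that

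$$1-\alpha_{d,k}\ \ge\ \frac2d\prod_{i=0}^{k-1}\Big(1-\frac id\Big)\qquad(2\le k\le d).\tag{1}$$

The right side is exponentially small for $d=k$, and it is $\Theta(1/k^2)$ for the best $d$. Nothing is guaranteed for $k>d$.

Our first contribution is a proof of Conjecture 1 of [5].

**Theorem 1.** *We have $\alpha_{3,3}\ge 227/420$, $\alpha_{4,3}\ge 15/26$, and $\alpha_{d,2}\ge 1-2/d$ for $d\ge3$. In particular, $\alpha_{d,k}\ge227/420$ for all $3\le k\le d$.*

Our second contribution gives the order of the margin throughout the range of (1), and its exact value for up to linearly many colluders.

**Theorem 2.** *There are absolute constants $\varepsilon,c,C>0$ such that*

- *(i) $\alpha_{d,k}=1-2/d$ whenever $2\le k\le\varepsilon d$;*
- *(ii) $\alpha_{d,k}\le 1-c/d$ whenever $2\le k\le d$;*
- *(iii) $\alpha_{d,k}\ge 1-C/k$ for all $d,k\ge2$.*

*Consequently, $\inf_d\alpha_{d,k}=1-\Theta(1/k)$.*

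Thus the product in (1) can be replaced by a constant. In the worst case $\varepsilon d$ colluders gain no more than two do, and (iii) shows that this range is optimal up to a constant factor.

Our third contribution concerns collusions much larger than the groups. Here colluders can no longer all be kept apart until the final, and it is not obvious that the margin is positive. It turns out to be quasi-polynomial.

**Theorem 3.** *Fix $d\ge2$. As $k\to\infty$,*

$$k^{-O(\log k\,\log\log k)}\ \le\ 1-\alpha_{d,k}\ \le\ k^{-(1/2-o(1))\log_d k},$$

*where the implied constant depends on $d$.*

### 1.1 Related Work

The closest work is [5]. From it we take the use of marks and the idea of conditioning on colluders lying in different subtrees. We know of no earlier improvement of (1). Dinev and Weinberg [2] determined the exact manipulability of another rule, Randomized Death Match, for three colluders. Our lower bounds concern R$d$SEB only: a non-monotone Condorcet-consistent rule of Schvartzman, Weinberg, Zlatin and Zuo [7] is $k$-SNM-$2/3$ for all $k$. Ding, Li and Wang [3] give a recent account of the area.

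Our examples extend the superman–kryptonite tournament of [6]. Section 4 follows that paper in comparing brackets by exchanging their parts. Lemma 12 maintains an invariant from round to round, as is customary in work on tournament fixing [4, 8].

## 2 Notation

A *tournament* $T$ records the winner of the match between each two teams. The *Condorcet-winner* of a set of teams is the member that beats all the others, if one exists. A *marked group* is a set of $d$ teams, one of which is marked. Its *winner* is its Condorcet-winner if it has one, and the marked team otherwise.

**Definition (R$d$SEB [5]).** Seat $n=d^h$ teams uniformly at random at the leaves of a complete $d$-ary tree. Independently mark a uniformly random child of each inner node. Each inner node receives the winner of the marked group formed by its children, and the team at the root is selected.

Equivalently, each of $h$ rounds splits the survivors uniformly at random into marked groups. The teams in the last round are the *finalists*, and the $d$ subtrees below the root are the *branches*.

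Given a set $S$ of *colluders*, the other teams are *outsiders*. For other values of $n$ the rule adds dummy teams. As in the analysis of [5], these count as outsiders, so only powers of $d$ matter.

Write $r_S(T)$ for the probability that a member of $S$ is selected. Tournaments $T,T'$ are *$S$-adjacent* if they differ only in matches between colluders. The *margin* of such an instance is

$$r_S(T)+\big(1-r_S(T')\big).$$

With $d$ and $k$ understood, let $\mu_h$ be the least margin of an instance with $d^h$ teams and $|S|\le k$. Then $1-\alpha_{d,k}=\inf_h\mu_h$.

**Lemma 4.** *We have $\mu_1\ge2/d$, and $\mu_h\ge\big(1-\frac{k^2}{2d^L}\big)\mu_L$ for $h\ge L$.*

*Proof.* Let $h=1$. If $|S|\le1$, or if an outsider is the Condorcet-winner, the margin is $1$. Otherwise $r_S(T)\ge2/d$.

For the second claim, consider the $d^L$ subtrees that feed the last $L$ rounds. With probability at least $1-k^2/(2d^L)$, none contains two colluders. Condition on an unordered collection of seated and marked subtrees with this property. Their winners are the same under $T$ and $T'$, and are seated uniformly in the last $L$ rounds. So the conditional margin is at least $\mu_L$. ∎

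## 3 Analysis for Ladder Tournaments

All our examples have one form. In a *ladder*, a special colluder $w$ beats every outsider and loses to every other colluder. The remaining teams are linearly ordered, and higher teams beat lower ones. The colluders can make $w$ the Condorcet-winner, so every ladder $T$ with $|S|\le k$ gives

$$1-\alpha_{d,k}\le r_S(T).$$

A group without $w$ is won by its highest member. For a group containing $w$ there are three cases.

- If it has no other colluder, $w$ wins it.
- If its highest member other than $w$ is a colluder, that colluder wins it.
- Otherwise it has no Condorcet-winner.

*Proof of Theorem 1.* For $d\ge3$, take $d$ teams, $S=\{w,a\}$, and an order that begins $x>a$. There is no Condorcet-winner, so $r_S(T)=2/d$.

For $d\in\{3,4\}$, take $d^2$ teams, $S=\{w,a,b\}$, and an order that begins $x_1>x_2>a>b$. There are three kinds of final.

- If no $x_i$ is a finalist, a colluder wins.
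- If some $x_i$ is a finalist and $w$ is not, an outsider wins.
- If $w$, some $x_i$, and exactly $t$ of $a,b$ are finalists, an outsider wins with probability $(d-1-t)/d$ when $t\ge1$, and never when $t=0$.

Let $f(i,j)$ be the probability that an outsider wins, given that $w$ is a finalist and that the other first-round groups contain $i$ of $x_1,x_2$ and $j$ of $a,b$. Counting seats gives, for $d=3$,

$$f(1,1)=\tfrac35\cdot\tfrac13=\tfrac15,\qquad f(1,2)=\tfrac9{10}\cdot\tfrac13=\tfrac3{10},\qquad f(2,2)=\tfrac25\cdot\tfrac13=\tfrac2{15}.$$

For $d=4$ it gives

$$f(1,1)=\tfrac8{11}\cdot\tfrac12=\tfrac4{11},\qquad f(1,2)=\tfrac{36}{55}\cdot\tfrac12+\tfrac{16}{55}\cdot\tfrac14=\tfrac25,$$

$$f(2,2)=\tfrac3{11}\big(\tfrac{28}{45}\cdot\tfrac12+\tfrac{16}{45}\cdot\tfrac14\big)+\tfrac8{11}\cdot\tfrac{30}{45}\cdot\tfrac12=\tfrac{58}{165}.$$

The last sum is split according to whether $x_1$ and $x_2$ share a group.

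Say that the first group of $w$ has type $(i,j)$ if it contains $i$ of $x_1,x_2$ and $j$ of $a,b$. The table gives the number of groups of each type and the conditional probability that an outsider wins. The entry for type $(1,1)$ is $(d-1+f(1,1))/d$.

| Type | Number, $d=3$ | Probability | Number, $d=4$ | Probability |
|---|---|---|---|---|
| $(0,0)$ | 6 | $2/15$ | 165 | $58/165$ |
| $(1,0)$ | 8 | $3/10$ | 110 | $2/5$ |
| $(2,0)$ | 1 | $0$ | 11 | $0$ |
| $(0,1)$ or $(0,2)$ | 9 | $1$ | 121 | $1$ |
| $(1,1)$ | 4 | $11/15$ | 44 | $37/44$ |
| $(1,2)$ | 0 | – | 2 | $3/4$ |
| $(2,1)$ | 0 | – | 2 | $1/2$ |

The weighted averages are $\frac{227/15}{28}=\frac{227}{420}$ and $\frac{525/2}{455}=\frac{15}{26}$. The last claim of the theorem follows because $\alpha_{d,k}$ is nondecreasing in $k$ and $1-2/d\ge3/5$ for $d\ge5$. ∎

The nine-team ladder gives exactly the conjectured constant. This suggests that such an example was known to the authors of [5], although none appears there.

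For larger collusions we use the following fact.

**Observation 5.** *Suppose the $m$ highest teams of a ladder are outsiders. Then the probability that a colluder wins while $w$ is not a finalist is at most $d^{-m}$.*

Indeed, if one of these $m$ teams lies outside the branch of $w$, then one of them reaches the final. One of them then wins, unless $w$ is also a finalist.

**Lemma 6.** *If $h\ge2$ and $h^2<d^h\le k$, then $1-\alpha_{d,k}\le h^{2h}d^{-h(h-1)/2}$.*

*Proof.* Take $n=d^h$ teams. Let the $m=h^2$ highest be outsiders and all the others colluders. Fix the seat of $w$. For $w$ to survive round $j$, an outsider must occupy one of the $(d-1)d^{j-1}$ seats that feed its opponents in that round. These sets of seats are disjoint for different $j$. A union bound over the choice of one seat per round shows that $w$ is a finalist with probability at most

$$\prod_{j=1}^{h-1}\frac{m(d-1)d^{j-1}}{n-1}\le\prod_{j=1}^{h-1}m\,d^{j-h}=h^{2h-2}d^{-h(h-1)/2}.$$

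Observation 5 adds at most $d^{-h^2}$. ∎

Taking $h=\lfloor\log_dk\rfloor$ proves the upper bound in Theorem 3. The lemma also gives Theorem 2(iii) for $k\ge d^4$. Smaller values of $k$ need two more ladders, and Appendix A completes that proof.

## 4 Analysis for Collusions of Size at Most $d$

By Lemma 4, parts (i) and (ii) of Theorem 2 come down to brackets with two rounds. Throughout this section $2\le k\le d$ and $\lambda=k/d$. Implied constants are absolute, and $o(1)$ tends to zero as $d\to\infty$, uniformly over all instances.

**Proposition 7.** *We have*

$$d\mu_2\ge\frac1{1+O(\lambda)}-o(1)\qquad\text{and}\qquad d\mu_2\ge3-O(\lambda)-o(1).$$

The idea is as follows. The colluder who wins under $T'$ often has no colluder in its first group, so it also reaches the final under $T$. This contributes $1/d$ to the margin. When $\lambda$ is small, it usually takes a second colluder to stop it there, which contributes another $1/d$. A third $1/d$ comes either from a third colluding finalist or from the early elimination of the second.

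Fix an instance with $d^2$ teams. We may assume that $d$ is large and that the margin is at most $3/d$.

A *draw* assigns the teams to $d$ groups of $d$ seats and marks one seat in each group. Marks stay with their seats when teams are exchanged. We use the following terms for a draw.

- The *$T$-favorite* is the Condorcet-winner of the final under $T$, if there is one. The $T'$-favorite is defined likewise.
- A group is *free* if it contains no colluder.
- A colluder is *alone* if its group contains no other colluder.
- A colluder is *strong* if it beats every outsider in its group.

A group with at most one colluder has the same winner under $T$ and $T'$. Also, an outsider is the Condorcet-winner of a group under $T$ exactly when it is under $T'$.

Call a draw *regular* if it has the following three properties.

- At least $d/4$ groups are free.
- Each group contains at most $d/100$ colluders.
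- Each strong colluder loses to at most $d^2/20$ outsiders.

A random draw is regular with probability $1-o(1)$. For the first property, the number of free groups has mean at least $(1/e-o(1))d$. Its variance is at most $d$, because the indicators are pairwise negatively correlated. The second property fails with probability at most $d/\lceil d/100\rceil!$, and the third with probability at most $k(19/20)^{d-1}$.

Let $\mathcal F$ be the set of draws in which no colluder is the $T'$-favorite. In a regular draw of $\mathcal F$, an outsider wins under $T'$ with probability at least $1/4$. Hence $\Pr[\mathcal F]=o(1)$.

We will repeatedly use two counting facts. First, suppose each draw in $\mathcal A$ can be changed into a draw in $\mathcal B$ in at least $a$ ways, and each draw in $\mathcal B$ arises in at most $b$ ways. Then $\Pr[\mathcal A]\le(b/a)\Pr[\mathcal B]$. Second, in any tournament at most $2t+1$ teams have at most $t$ losses, as one sees by counting the matches among them.

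**Evictions.** Let $s$ be a strong colluder in a regular draw, with $t\ge1$ other colluders in its group. An *eviction* exchanges these $t$ colluders with $t$ teams that $s$ beats, taken from distinct free groups. Afterwards $s$ wins its group, and each of the $t+1$ changed groups contains exactly one colluder.

**Lemma 8.** *Let $\mathcal A$ be a set of regular draws, each with a designated strong colluder $s$ that is not alone. Suppose that all evictions lead into $\mathcal B$, and that for each $t$ the resulting draw leaves at most $4t$ possibilities for $s$. Then $\Pr[\mathcal A]=O(\lambda)\Pr[\mathcal B]$.*

*Proof.* Each evicted colluder in turn has at least $d^2/4-d^2/20-d^2/100\ge d^2/6$ possible partners. To reverse an eviction, choose $s$, the set of $t$ evicted colluders, and their partners in the group of $s$. This can be done in at most $4t\cdot(k^t/t!)\cdot d^t$ ways. Finally, $\sum_{t\ge1}4t(6\lambda)^t/t!=O(\lambda)$. ∎

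**Transfers.** In a regular draw, let $z$ be the favorite under one of the two tournaments. Suppose that $z$ is marked and that its group is not free. Let $A$ be a free group with winner $y$, so that $z$ beats $y$.

For all but at most three $u\in A$, team $z$ wins the group $A-u+z$ if it is marked there. To see this, suppose first that $y$ is the Condorcet-winner of $A$. Then every $u\ne y$ works. If instead $A$ has no Condorcet-winner, then any Condorcet-winner of $A-u+z$ other than $z$ loses only to $u$ within $A$. At most three members of $A$ have exactly one loss.

A *transfer* chooses such $A$ and $u$, exchanges $z$ with $u$, and moves the mark of $A$ to $z$. It then places the mark of the old group of $z$ on any seat. There are at least $d^2(d-3)/4$ transfers.

Afterwards $z$ is a finalist under both tournaments. Under the one in which it was the favorite, it can lose only to the finalist from its old group. So the new draw leaves at most three possibilities for $z$. Given the old group, a transfer can therefore be reversed in at most $3d^2$ ways: choose $z$, the seat of $u$, and the former mark of $A$.

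Let $\mathcal W$ be the set of draws whose $T'$-favorite is a colluder that is alone.

**Lemma 9.** $\Pr[\mathcal W]\ge\frac1{1+O(\lambda)}-o(1)$.

*Proof.* Consider a regular draw outside $\mathcal W\cup\mathcal F$. Its $T'$-favorite is a colluder $w$ that is not alone.

If $w$ is strong, apply an eviction. Under $T'$, team $w$ can now lose only to finalists from the $t$ other changed groups. This leaves at most $2t+1$ possibilities for $w$. Any $T'$-favorite comes from a changed group, so the new draw lies in $\mathcal W\cup\mathcal F$. By Lemma 8, this case has probability $O(\lambda)\Pr[\mathcal W\cup\mathcal F]$.

If $w$ is not strong, it is marked, and we transfer it. Its old group still contains a colluder, so there are at most $k$ possibilities for that group. If the new draw is outside $\mathcal W\cup\mathcal F$, there is only one, because the old group must contain the new $T'$-favorite. This case has probability $O(\lambda)\Pr[\mathcal W\cup\mathcal F]+O(1/d)$.

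Adding the cases gives $1-o(1)\le(1+O(\lambda))\Pr[\mathcal W]$. ∎

**Lemma 10.** *The draws in $\mathcal W$ whose $T$-favorite is an outsider have probability $o(1)$.*

*Proof.* Take such a regular draw, with $T'$-favorite $w$ and $T$-favorite $x$. Since $w$ is alone, it is also a finalist under $T$, so $x$ beats $w$. Hence $x$ is not a finalist under $T'$. It follows that $x$ is marked and that its group contains at least two colluders.

Transfer $x$. The group of $w$ is untouched. Under $T'$, team $w$ now loses to the finalist $x$ and beats the finalists of all other untouched groups. So either the new draw lies in $\mathcal F$, or its $T'$-favorite comes from the old group of $x$. There are at most $d$ possibilities for the old group in the first case, and one in the second. The regular draws in question thus have probability $O(\Pr[\mathcal F])+O(1/d)=o(1)$. ∎

*Proof of Proposition 7.* Let $\mathcal V$ be the set of regular draws in $\mathcal W$ with no $T$-favorite. A colluder is the $T$-favorite with probability at most $r_S(T)\le3/d$. So Lemmas 9 and 10 give

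$$\Pr[\mathcal V]\ge\frac1{1+O(\lambda)}-o(1).$$

Let $N$ be the number of colluding finalists under $T$. In a draw of $\mathcal V$ we have $N\ge1$, and $S$ wins under $T$ with probability $N/d$. This proves the first inequality.

Call a draw *neutral* if its finalists are the same under $T$ and $T'$ and $N\le1$. Let $\mathcal N$ be the set of neutral draws. Their conditional margin is $1$, so $\Pr[\mathcal N]\le3/d$.

For each colluder $s$ that loses to some outsider, fix one such outsider $\nu(s)$. From the draws in $\mathcal V$ with $N\le2$ we successively discard five sets, each of probability $O(\lambda)$.

1. *Some colluder $s$ shares a group with $\nu(s)$.* This has probability at most $k/(d+1)$.

2. *Some strong colluder $s$ is not alone.* After an eviction, $s$ is one of at most $t+3$ colluding finalists under $T$, so Lemma 8 applies. In the draws that remain, no group with two or more colluders has a colluding Condorcet-winner under either tournament. The finalists under $T$ and $T'$ are therefore the same.

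3. *$N=1$.* These draws are neutral. In the draws that remain, the colluding finalists are the $T'$-favorite $w$ and one other team $v$. As there is no $T$-favorite, $v$ beats $w$ under $T$ and loses to an outsider. So $\nu(v)$ is defined.

4. *Team $v$ is not strong.* Then $v$ advanced by its mark. Moving that mark to an outsider gives a neutral draw. This can be done in at least $d/2$ ways and reversed in at most $k$. In the draws that remain, $v$ is strong, hence alone.

5. *The group of $\nu(v)$ is not free.* Exchange $\nu(v)$ with a member of a free group, in one of at least $d^2/4$ ways. Afterwards $v$ is one of at most three colluding finalists under $T$. The old seat of $\nu(v)$ is one of at most $kd$ seats in groups that are not free. So this set has probability at most $12\lambda$.

Let $\mathcal U$ be the set that remains. In a draw of $\mathcal U$, exchange $\nu(v)$ with any groupmate of $v$. Then put the mark of the group of $v$ on any seat other than that of $v$. There are $(d-1)^2$ ways to do so. Now $v$ is eliminated under both tournaments and the other changed group is free, so the new draw is neutral.

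In the new draw, $v$ is the only colluder $s$ that shares a group with $\nu(s)$. To reverse the change, it remains to choose the old seat of $\nu(v)$ and the old mark, in at most $(d^2-d)d$ ways. Hence $\Pr[\mathcal N]\ge\frac{d-1}{d^2}\Pr[\mathcal U]$.

The sets $\mathcal V\cap\{N\ge3\}$, $\mathcal U$ and $\mathcal N$ are disjoint. The first two have total probability at least $1-O(\lambda)-o(1)$. The margin is therefore at least

$$\frac3d\Pr[\mathcal V\cap\{N\ge3\}]+\frac2d\Pr[\mathcal U]+\Pr[\mathcal N]\ \ge\ \frac{3-O(\lambda)-o(1)}d.\qquad∎$$

*Proof of Theorem 2(i) and (ii).* Lemma 4 gives

$$1-\alpha_{d,k}\ge\min\{2/d,\ (1-\lambda^2/2)\mu_2\}.$$

If $2\le k\le\varepsilon d$, then $\lambda\le\varepsilon$ and $d\ge2/\varepsilon$. For small enough $\varepsilon$, the second inequality of Proposition 7 makes the minimum equal to $2/d$. Theorem 1 supplies the matching example, which proves (i).

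The first inequality of Proposition 7 proves (ii) for large $d$. The finitely many remaining pairs $(d,k)$ have positive margin by (1). ∎

## 5 Analysis for Large Collusions

In this section $d\ge2$ is fixed, and implied constants may depend on it. Say that $S$ *half-dominates* a tournament if there is a distribution on $S$ whose sample beats each fixed outsider with probability at least $1/2$. Fixing matches inside $S$ cannot affect this property. We show that it guarantees a quasi-polynomial chance of winning.

**Proposition 11.** *If $S$ half-dominates a tournament $T$ on $n=d^L$ teams, with $L\ge2$, then $r_S(T)\ge\exp(-O(L^2\log L))$.*

The plan is to select $O(\log L)$ colluders that together beat nearly all outsiders likely to survive for long. We protect them by prescribing a few groups in each round. We then show that these prescriptions barely help the other outsiders.

Given disjoint sets of *guards* and *targets*, call a set $Z$ of teams *guarded* if each target in $Z$ loses to a guard in $Z$.

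**Lemma 12.** *If $Z$ is guarded and $d$ divides $|Z|$, then $Z$ can be split into marked groups whose winners form a guarded set.*

*Proof.* We use induction on $|Z|$, for all choices of guards and targets. It suffices to find a marked group $A\subseteq Z$ with two properties:

- its winner $y$ is not a target;
- each target in $Z\setminus A$ loses to a guard in $(Z\setminus A)\cup\{y\}$.

If $y$ is a guard, we then stop regarding the teams it beats as targets. In either case the induction hypothesis applies to $Z\setminus A$.

Assign each target in $Z$ to a guard in $Z$ that beats it. This partitions $Z$ into *stars*, each consisting of one non-target and the targets assigned to it, if any. Collect whole stars one at a time until they contain exactly $d$ teams or the next star does not fit. Let $Y$ be their union.

If $|Y|=d$, take $A=Y$ and mark a non-target. No target is the Condorcet-winner, because its guard is present.

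Otherwise the next star consists of a guard $w$ and at least $d-|Y|$ targets. If $Y$ is empty, let $A$ consist of $w$ and $d-1$ of its targets, so that $w$ wins.

If $Y$ is nonempty, let $A_0$ consist of $Y$ and $d-|Y|$ targets of $w$. If no target is the Condorcet-winner of $A_0$, take $A=A_0$ and mark a non-target. If a target $x$ is the Condorcet-winner of $A_0$, it must be a target of $w$. Form $A$ by replacing a non-target of $Y$ with $w$, and mark $w$. Since $w$ beats $x$ and $x$ beats all other members, $w$ wins $A$.

In every case, each target outside $A$ has its assigned guard either outside $A$ or winning $A$. ∎

By iterating the lemma, every guarded set whose size is a power of $d$ has a seated and marked bracket won by a non-target.

*Proof of Proposition 11.* Take $S$ as the guards and all outsiders as the targets. The preceding remark gives $r_S(T)\ge1/(n!\,d^n)$. So we may assume that $L$ is large.

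**Choosing the guards.** Let $M$ be the least power of $d$ with $M\ge L^2$. Let $J$ be the number of rounds after which $M$ teams remain. Write $\sigma(y)$ for the probability that $y$ survives these $J$ rounds, so that $\sum_y\sigma(y)=M$.

Take $g=\lceil\log_2(4M)\rceil=O(\log L)$ independent samples from the distribution on $S$. Each outsider beats all of them with probability at most $2^{-g}$. Hence there is a set $G\subseteq S$ of at most $g$ guards for which the set $D$ of outsiders beating every guard satisfies

$$\sum_{y\in D}\sigma(y)\le\frac14.\tag{2}$$

From now on the targets are the outsiders not in $D$. The set of all teams is guarded.

**A steered process.** We define another distribution on the first $J$ rounds. It divides the survivors into a *reserve*, initially $G$, and a *pool*. We maintain that the survivors are guarded, that all surviving guards are in the reserve, and that the reserve has at most $g$ members.

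A round has three steps. Every choice in Steps 1 and 2 is a fixed function of the past.

1. Assign each surviving target to a surviving guard that beats it. Call a guard *full* if at least $d-1$ targets are assigned to it. Each full guard picks $d-1$ of its targets, and every other guard picks all of its targets. Let $Z$ consist of the reserve and the picked teams. Add fewer than $d$ further teams so that $d$ divides $|Z|$, using members of $D$ only when no others are left.

2. Group each full guard with its picks, and mark the guard. Split the rest of $Z$ by Lemma 12, counting as targets only those assigned to guards that are not full. The winners of all these groups form the new reserve.

3. Split the survivors outside $Z$ uniformly at random into marked groups. Their winners form the new pool.

Before padding, $|Z|\le g+g(d-1)=gd$, so the same bound holds after padding. The new reserve therefore has at most $g$ members. Every full guard advances, and the targets of the other guards are handled by Lemma 12. So the survivors remain guarded.

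**Steering barely helps teams in the pool.** In a uniformly random split of $u$ teams, $t$ given disjoint marked groups of these teams all occur with probability

$$\pi(u,t)=\prod_{i=0}^{t-1}\Big[d\binom{u-id-1}{d-1}\Big]^{-1}.$$

A *history* of $y$ lists the marked groups of a $J$-round subtree won by $y$. It has $t_j=d^{J-j}$ groups in round $j$. That round starts with $n_j=d^{L-j+1}$ teams, so $dt_j=n_j/M$. Under the true rule a history occurs with probability $\prod_j\pi(n_j,t_j)$. Summing over the histories of $y$ gives $\sigma(y)$.

In the steered process, no team returns from $Z$ to the pool. So if $y$ ends in the pool, every group in its history was formed in Step 3. Given the past, the probability that Step 3 forms the required groups in round $j$ is either $0$ or $\pi(u,t_j)$ for some $u\ge n_j-gd$. For large $L$,

$$\frac{\pi(u,t_j)}{\pi(n_j,t_j)}\le\Big(1+\frac{gd}{n_j-gd-dt_j}\Big)^{dt_j}\le e^{2gd/M}.$$

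Multiplying over rounds and summing over histories shows that $y$ ends in the pool with probability at most $e^{2gdL/M}\sigma(y)\le2\sigma(y)$. By (2), the final pool avoids $D$ with probability at least $1/2$.

In that event no member of $D$ ever entered $Z$. Otherwise the pool would have been contained in $D$ from that round on, and the final pool is nonempty because $M>g$. So, with probability at least $1/2$, the $M$ survivors are guarded and every outsider among them is a target. By Lemma 12, some continuation of the bracket is then won by a colluder.

**The cost of steering.** Given the past, the true probability of a possible outcome of a steered round is $\pi(n_j,|Z|/d)\ge n^{-gd}$ times its steered probability. A given continuation on $M$ teams has probability at least $1/(M!\,d^M)$. Since $M<dL^2$,

$$r_S(T)\ \ge\ \frac12\cdot n^{-gdL}\cdot\frac1{M!\,d^M}\ =\ \exp(-O(L^2\log L)).\qquad∎$$

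*Proof of Theorem 3.* The upper bound follows from Lemma 6. For the lower bound, take an instance with $d^h$ teams, $h\ge2$. If $S$ or its complement is empty, the margin is $1$.

Otherwise consider the zero-sum game in which one player names a colluder, the other names an outsider, and their match decides who wins. The game is the same under $T$ and $T'$. By the minimax theorem, either $S$ half-dominates $T$ or the complement of $S$ half-dominates $T'$. Proposition 11 bounds $r_S(T)$ in the first case and $1-r_S(T')$ in the second. Thus $\mu_h\ge\exp(-O(h^2\log h))$.

Let $L=\lceil2\log_dk\rceil$. Lemma 4 gives $\mu_1\ge2/d$, and $\mu_h\ge\mu_L/2$ for $h\ge L$. Hence

$$\inf_h\mu_h\ge\exp(-O(L^2\log L))=k^{-O(\log k\log\log k)}.\qquad∎$$

## 6 Conclusion and Future Directions

The best margin that an R$d$SEB rule keeps against $k$ colluders is $\Theta(1/k)$, and groups of size $k$ achieve it. Groups larger by a sufficient constant factor have margin exactly $2/d$. Groups of fixed size keep a quasi-polynomial margin.

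Three questions remain. We have not determined whether $\alpha_{3,3}$ equals $227/420$. We did not optimize $\varepsilon$ in Theorem 2, and it would be interesting to find the ratio $k/d$ at which additional colluders begin to help. Finally, the two exponents in Theorem 3 differ by a factor of order $\log\log k$, and we expect the ladder of Lemma 6 to give the correct order.

## A Missing Proofs from Section 3

*Proof of Theorem 2(iii).* We show that $1-\alpha_{d,k}=O(1/k)$ with an absolute constant. We may assume that $k$ is large. Then $d$ is also large in Cases 2–4.

**Case 1: $k\ge d^4$.** Let $h=\lfloor\log_dk\rfloor\ge4$. For $k\ge32$ we have $h^2<d^h$. Since $k<d^{h+1}$ and $h(h-1)/2>h+1$, Lemma 6 gives

$$k(1-\alpha_{d,k})\le h^{2h}\,2^{\,h+1-h(h-1)/2}=O(1).$$

**Case 2: $k\le d$.** Theorem 1 gives margin at most $2/d\le2/k$.

**Case 3: $d<k\le d^2$.** Take a ladder on $d^2$ teams. From the top, its order consists of two outsiders $x_1,x_2$, a colluder $a$, the remaining outsiders, and $q=\lfloor k/2\rfloor$ *weak* colluders.

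Let $E$ be the event that in the first round $w$ is marked or has no weak groupmate. Team $w$ can be a finalist only on $E$, and

$$\Pr[E]\le e^{-q/(d+1)}+1/d.$$

This event is determined by the first-round marks and by the seats of $w$ and the weak colluders. Given these, the teams $w,a,x_1,x_2$ lie in four different groups with probability $1-O(1/d)$. Also, some group consists entirely of weak colluders with unconditional probability at most $d2^{-d}$.

Apart from these two exceptions, a final containing $w$ has no Condorcet-winner and exactly two colluders. Together with Observation 5, this gives

$$r_S(T)\le O(1/d)\big(e^{-q/(d+1)}+1/d\big)+d2^{-d}+d^{-2}=O(1/k).$$

**Case 4: $d^2<k<d^4$.** Take a ladder on $d^3$ teams. From the top, its order consists of four *high* outsiders, then $q=\min\{k,d^3-4\}-1\ge d^2$ colluders, and then the remaining outsiders.

Team $w$ survives the first round only if it has no colluding groupmate, or if it is marked and has a high groupmate. This has probability at most $e^{-q/(2d^2)}+4/d^3$.

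Condition on the first marked group of $w$, and consider the $d-1$ groups that feed its second-round opponents. If five of them contain colluders, then at least one is won by a colluder. So $w$ survives the second round only in one of two events.

- Some $d-5$ of these groups contain no colluder. This has probability at most $d^4\big(1-(q-d)/d^3\big)^{d(d-5)}=e^{-\Omega(d)}$.
- One of these groups contains a high outsider, and $w$ is marked in the second round. This has probability at most $4/d^2$.

By Observation 5,

$$r_S(T)\le O(d^{-2})\big(e^{-q/(2d^2)}+4d^{-3}\big)+d^{-4}.$$

The term $d^{-2}e^{-q/(2d^2)}$ is at most $2/(k-1)$ if $q=k-1$, and is $e^{-\Omega(d)}$ otherwise. Since $k<d^4$, the whole expression is $O(1/k)$. ∎
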